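\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{x^\ast}
\newcommand{\s}{\sigma}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hK}{\hat K}
\newcommand{\bs}{\beta_\star}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Worst-Case Corruption Tolerance of Quantile-RK\\ with Fixed and Varying Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile-based randomized Kaczmarz methods qRK and dqRK solve row-normalized systems $Ax=b$ in which a fraction $\beta$ of the entries of $b$ is corrupt. Their known spectral guarantees require $\beta\lesssim\hk^{-2}$ or $\beta\lesssim\kappa^{-4}$, where $\kappa$ and $\hk$ are a condition number and a scaled condition number for row submatrices of $A$. We determine how far these hypotheses can be relaxed. With fixed quantiles, the worst-case tolerance is of order $\max\{(\kappa\hk)^{-1},\kappa^{-4}\}$. Redrawing the upper quantile in each iteration from a window of constant length raises it to $\max\{\hk^{-1},\kappa^{-2}\}$, and no rule for choosing the quantiles does better, even one that knows the solution. Both thresholds are cases of one formula for windows of any length. Below the threshold we prove linear convergence up to a horizon governed by the mean square of the noise. When a small $\beta$ exceeds the threshold by a large factor $F$, we construct a tall noiseless system and a starting point from which halving the error takes $\exp(\Omega(F))$ iterations. The methods considered sample uniformly from at least a fraction $\gamma$ of the rows, discard the largest $\gamma$-fraction of the residuals, and use step sizes at most one. Implied constants depend on $\gamma$.
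\end{abstract}

\section{Introduction}
Consider an over-determined linear system $Ax=b$ with $A\in\R^{m\times n}$. The Kaczmarz method \cite{kacz} approaches its solution by projecting onto one equation at a time. With randomly chosen equations (RK), the iterates converge linearly if the system is consistent \cite{RK}. Otherwise they converge up to an \emph{error horizon} that grows with the errors in $b$ \cite{needell}, so one grossly wrong entry can ruin the output.

Quantile-RK (qRK) protects against such entries by never projecting onto the equations with the largest residuals \cite{HNRS}. Double quantile-RK (dqRK) also skips the smallest residuals, in order to move faster \cite{dqRK}. Steinerberger \cite{stein} gave a condition on the singular values of $A$ and its submatrices under which qRK converges for every sparse corruption, and he asked for sharper ones. Battaglia and Ma \cite{BM} found a second condition, which is weaker for some matrices and stronger for others. Under a condition of this second kind, they also bounded the error horizon of both methods in the presence of dense noise.

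The two conditions are governed by different condition numbers. This paper finds the tolerable fraction of corruption as a function of both, up to constant factors. The answer turns out to depend on a third quantity: how far the upper quantile is allowed to move from one iteration to another.

\subsection{Notation}
The rows $a_1,\dots,a_m$ of $A$ have Euclidean norm one. We are given
\begin{equation}\label{eq:sys}
b=A\x+\eta+\xi,\qquad \|\xi\|_0\le\beta m,
\end{equation}
where $\eta$ is dense noise and $\xi$ is sparse corruption of any size. Rows in the support $\cC$ of $\xi$ are \emph{corrupt}, and the others are \emph{clean}. The residuals at a point $x$ are $r_i=\ip{a_i}{x}-b_i$. The \emph{rank} of a row is its position when the $|r_i|$ are sorted in increasing order, with ties broken arbitrarily. All quantile levels, and $\beta$, are multiples of $1/m$. For $\beta<q$, let
\[
\s_{q-\beta,\min}=\min_{|I|=(q-\beta)m}\ \min_{\|x\|=1}\|A_Ix\|,\qquad
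\kappa_q=\frac{\s_{\max}}{\s_{q-\beta,\min}},\qquad
\hk_q=\frac{\sqrt{qm}}{\s_{q-\beta,\min}},
\]
where $A_I$ consists of the rows indexed by $I$ and $\s_{\max}=\|A\|$. These are the condition numbers of \cite{BM}, and we assume that they are finite. They satisfy $1\le\kappa_q\le\hk_q/\sqrt q$ and $\hk_q^2\ge n$. We write $\E_{i\in B}$ for the average over a set $B$.

\subsection{Background}
The \emph{band} $(q_0,q]$ at $x_k$ is the set of rows with rank in $(q_0m,qm]$. An iteration of dqRK draws $i$ uniformly from this band and sets $x_{k+1}=x_k-r_ia_i$. The case $q_0=0$ is qRK. In the following two theorems, $\beta<q<1-\beta$, $p=(q-\beta)/q$ and $\bar\beta=\beta/(1-q-\beta)$.

\begin{theorem}[{\cite[Main Result]{stein}}]\label{thm:stein}
If $\eta=0$ and $C=p\hk_q^{-2}-\frac{\s_{\max}^2}{qm}\big(2\bar\beta^{1/2}+\bar\beta\big)$ is positive, then qRK satisfies $\E\|x_k-\x\|^2\le(1-C)^k\|x_0-\x\|^2$.
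\end{theorem}

\begin{theorem}[{\cite[Theorem 5]{BM}}]\label{thm:BM}
If $C=p\hk_q^{-2}-\frac1q\big(\beta+2\bar\beta\s_{\max}^2/m+4\s_{\max}(\beta\bar\beta/m)^{1/2}\big)$ is positive, then qRK satisfies
\[
\E\|x_k-\x\|^2\le(1-C)^k\|x_0-\x\|^2+\frac1C\Big(1+2\bar\beta\,\frac{1-q}{q}\Big)\|\eta\|_\infty^2 .
\]
\end{theorem}

Both theorems have analogues for dqRK \cite{dqRK,BM}. For fixed $q$, the first asks for $\beta\lesssim\kappa_q^{-4}$ and the second for $\beta\lesssim\hk_q^{-2}$. In particular, the second forces $\beta<1/n$.

\section{Contributions}
Suppose that the upper quantile may range over a window $[q,q+\omega]$. For matrices with $\kappa_q\le K$ and $\hk_q\le\hK$, where $1\le K\le\hK$, we show that the worst-case corruption tolerance is of order
\begin{equation}\label{eq:threshold}
\bs(K,\hK,\omega)=\max\Big\{\frac{\nu}{\hK},\ \frac{\nu^2}{K^2}\Big\},
\qquad\text{where}\quad \nu=\max\Big\{\frac1K,\ \sqrt\omega\Big\}.
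\end{equation}
This holds for methods whose bands have width at least $\gamma$ and end at or below $1-\gamma$, with constants depending only on $\gamma$. When $\beta\lesssim\bs$, drawing the quantile uniformly from the window gives a bound of the form in Theorem~\ref{thm:BM}. When $\bs\lesssim\beta\lesssim1$, a single system rules out such a bound for every way of choosing the quantiles and the step sizes in $(0,1]$. On that system the iterates stall for a time at least exponential in $\beta/\bs$. Table~\ref{tab:summary} lists the two extreme cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & Given $\kappa_q$ and $\hk_q$ & Given $\hk_q$ only & Given $\kappa_q$ only\\ \hline
Known sufficient \cite{BM,stein} & $\max\{\hk_q^{-2},\kappa_q^{-4}\}$ & $\hk_q^{-2}$ & $\kappa_q^{-4}$\\
Fixed quantile (sharp) & $\max\{(\kappa_q\hk_q)^{-1},\kappa_q^{-4}\}$ & $\hk_q^{-2}$ & $\kappa_q^{-4}$\\
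Window with $\omega\ge\gamma$ (sharp) & $\max\{\hk_q^{-1},\kappa_q^{-2}\}$ & $\hk_q^{-1}$ & $\kappa_q^{-2}$
\end{tabular}
\caption{Order of the tolerable corruption fraction $\beta$ in the worst case.}
\label{tab:summary}
\end{table}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:upper} states the error horizon bound, Section~\ref{sec:lower} states the matching lower bound, and Section~\ref{sec:compare} compares fixed and random quantiles. The two main theorems are proved in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}
The closest works are \cite{BM,stein}, and their two types of hypothesis recur in later analyses. Shvaiko and Rebrova \cite{SR} shrink the horizon by averaging and by querying equations again, under a condition of order $\beta\lesssim\kappa_q^{-4}$. Haddock, Ma and Rebrova \cite{QkL} treat general losses and small step sizes. For least squares with a full sample, their condition is of order $\beta\lesssim\hk_q^{-2}$, with the submatrices taken among clean rows. Horizon bounds are also known for random matrices \cite{JN} and for time-varying errors \cite{CHP}. The latter bound contains the mean square of the noise together with an $\ell_1$ term.

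Chen et al.\ \cite{GWRK} study sampling weights that decrease with the residual. They prove a one-step bound for general weights and geometric convergence for threshold weights, including adaptive quantile levels. Apart from ties, our algorithm with $q_0=0$ belongs to their framework. Computing the quantile from a subsample also makes the cutoff random. That device is used to save work, and the associated lower bounds concern the size of the subsample \cite{CCMW,infinite}. We know of no earlier proof that a varying quantile improves the order of the worst-case tolerance, and of no earlier lower bound matching either spectral condition.

Several of our tools are borrowed. The bound on the largest admissible residual is due to Steinerberger \cite{stein}, with noisy versions in \cite{JN,CHP,BM}. He also remarked that the corrupt rows could be bounded by the norm of their own submatrix, and our upper bound for $\omega=0$ follows that suggestion. Random thresholds are familiar from filtering in robust statistics \cite{DK}. The exit time estimate is an exponential drift argument in the manner of Hajek \cite{hajek}.

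\section{Main Results}
Throughout, $\gamma\in(0,1/2]$ is fixed and
\begin{equation}\label{eq:window}
\gamma\le q\le q+\omega\le1-\gamma .
\end{equation}
A \emph{$(\gamma,q,\omega)$-band method} chooses, in iteration $k$, an upper quantile $q_k\in[q,q+\omega]$, a lower quantile $q_{0,k}\in[0,q_k-\gamma]$ and a step size $s_k\in(0,1]$. It then draws $i$ uniformly from the band $(q_{0,k},q_k]$ and sets $x_{k+1}=x_k-s_kr_ia_i$. The three choices, and the breaking of ties, may be random and may depend on $A$, $b$, the past, and even $\x$.

\subsection{Error Horizon Bound}\label{sec:upper}
Algorithm~\ref{alg:jq} is a band method with the same order of cost per iteration as dqRK. For $\omega=0$ it is dqRK, or qRK if $q_0=0$.

\begin{algorithm}[h]
\caption{Jittered Quantile Randomized Kaczmarz (jqRK)}\label{alg:jq}
\begin{algorithmic}
\STATE \textbf{Inputs:} $A,\ b,\ q_0,\ q,\ \omega,\ x_0$
\FOR{$k=0,1,2,\dots$}
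\STATE $r\gets Ax_k-b$
\STATE Draw $q_k$ uniformly from $\{q,\ q+\frac1m,\ \dots,\ q+\omega\}$
\STATE Draw $i$ uniformly from the band $(q_0,q_k]$
\STATE $x_{k+1}\gets x_k-r_ia_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error Horizon Bound]\label{thm:upper}
Assume \eqref{eq:sys}, \eqref{eq:window} and $0\le q_0\le q-\gamma$. If $\beta\le10^{-4}\gamma^4\,\bs(\kappa_q,\hk_q,\omega)$, then for every $x_0$ the iterates of Algorithm~\ref{alg:jq} satisfy
\[
\E\|x_k-\x\|^2\le\Big(1-\frac{1}{10\hk_q^2}\Big)^k\|x_0-\x\|^2+\frac{30\hk_q^2}{\gamma}\cdot\frac{\|\eta\|^2}{m}.
\]
\end{theorem}

As in \cite{BM}, we may take $\xi$ to consist of the $\beta m$ largest entries of $\varepsilon=b-A\x$. Writing $\varepsilon_{(j)}$ for the $j$-th largest magnitude, we then have $\|\eta\|^2/m=\frac1m\sum_{j>\beta m}\varepsilon_{(j)}^2$. This is at most the quantity $\varepsilon_{(\beta m+1)}^2$ in \cite[Corollary 2]{BM}. For fixed quantiles, the resulting horizon is optimal on every matrix up to the factor $30/\gamma$.

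\begin{prop}
Let $\beta<q$. For every $A$ and $\x$ there are $\eta\ne0$ and $\xi$ as in \eqref{eq:sys}, and a point $x_0$, such that qRK and dqRK have $\|x_k-\x\|^2=\hk_q^2\|\eta\|^2/(qm)$ for all $k$.
\end{prop}
\begin{proof}
Let the set $I$ and the unit vector $z$ attain $\s_{q-\beta,\min}$. Let $\eta$ be the restriction of $Az$ to $I$, and let $\xi$ be its restriction to $\beta m$ other rows. At $x_0=\x+z$ at least $qm$ residuals vanish, so the iterates never move. Finally, $\|\eta\|^2=qm/\hk_q^2$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}
The function $\bs$ is nonincreasing in $K$ and $\hK$. Theorem~\ref{thm:upper} therefore covers all matrices with $\kappa_q\le K$ and $\hk_q\le\hK$ when $\beta\lesssim\bs(K,\hK,\omega)$. Our main result is the converse.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are $c,C_0>0$, depending only on $\gamma$, with the following property. Assume \eqref{eq:window}, let $1\le K\le\hK$, and suppose that $C_0\bs\le\beta\le c$, with $\bs$ and $\nu$ given by \eqref{eq:threshold}. Then
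\[
\Theta:=\beta\hK^2\min\{1,\beta/\nu^2\}\ \ge\ \beta/\bs .
\]
Moreover, there is $n\in[c\hK^2,\hK^2]$ such that, for every $m\ge C_0n^4$ making $qm$, $\omega m$ and $\beta m$ integers, there are a system \eqref{eq:sys} with
\[
\eta=0,\qquad\kappa_q\le K,\qquad\hk_q\le\hK,
\]
and points $\bar x,\tilde x\ne\x$, for which every $(\gamma,q,\omega)$-band method behaves as follows.
\begin{enumerate}
\item[(a)] If $x_0=\tilde x$, then $\E\|x_1-\x\|^2>\|x_0-\x\|^2$.
\item[(b)] If $x_0=\bar x$, then for every $T\ge1$,
\[
\PP\Big(\min_{k\le T}\|x_k-\x\|<\tfrac12\|x_0-\x\|\Big)\le7T\exp(-c\,\Theta).
\]
\end{enumerate}
\end{theorem}

Part (a) excludes every bound of the form in Theorems~\ref{thm:stein}--\ref{thm:upper}. Part (b) shows that the failure persists: the delay is superpolynomial in $n$ once $\Theta/\log n\to\infty$. Since $\Theta\ge\beta^2n$, it is exponential in $n$ when $\beta$ is fixed. The corruption does not change with time, and $\x$ is identifiable, being the only point that satisfies $qm$ of the equations. The restriction $K\le\hK$ costs only a constant factor, because $\kappa_q\le\hk_q/\sqrt q$ for all matrices.

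The theorem makes no claim about the limit $k\to\infty$, or about methods that reweight or delete rows by inspecting $A$. Its constants are far from optimized.

\subsection{Comparison of Fixed and Random Quantiles}\label{sec:compare}
Let $\omega=0$. Taking $K=\hK$ gives $\bs=\hK^{-2}$, so the hypothesis of Theorem~\ref{thm:BM} has the best order among conditions on $\hk_q$ alone. Taking $\hK\ge K^3$ gives $\bs=K^{-4}$, so the hypothesis of Theorem~\ref{thm:stein} has the best order among conditions on $\kappa_q$ alone. In between, both can be improved. For example, when $\hk_q=\kappa_q^2$ they both ask for $\beta\lesssim\kappa_q^{-4}$, while the threshold is $\kappa_q^{-3}$.

A window begins to help when its length exceeds $\kappa_q^{-2}$. Among matrices with $\hk_q=O(\sqrt n)$, a window of constant length raises the worst-case tolerance from order $1/n$ to order $1/\sqrt n$. The difference in running time can be exponential even when $\kappa_q$ stays bounded.

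\begin{cor}
Fix rational $q$ and $\omega>0$ satisfying \eqref{eq:window}, and a sufficiently small rational $\beta>0$. There are noiseless systems \eqref{eq:sys} with $n$ arbitrarily large, $m=O(n^4)$ and $\kappa_q=O(\beta^{-1/4})$, each with a starting point, such that the following holds for every $q_0\le q-\gamma$. With probability tending to one, dqRK with band $(q_0,q]$ needs $\exp(\Omega(\beta^{3/2}n))$ iterations to halve the error. In contrast, jqRK has $\E\|x_k-\x\|^2\le(1-\Omega(1/n))^k\|x_0-\x\|^2$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with window length $0$, $K=(C_0/\beta)^{1/4}$ and any $\hK\ge K^3$. Then $\bs=\beta/C_0$ and $\Theta\gtrsim\beta^{3/2}n$. For window length $\omega$ we have $\bs(K,\hK,\omega)\ge\omega\sqrt{\beta/C_0}$. Hence Theorem~\ref{thm:upper} applies when $\beta$ is small, and $\hk_q^2\le n/c$.
\end{proof}

These systems are built for the given $q$. Informally, their clean residuals jump from a low level to a high one near rank $qm$, and the corrupt residuals sit in the gap. The method then takes long corrupt steps and mostly short clean ones. A random cutoff often lands beyond the gap, where it finds clean steps that are at least as long as the corrupt ones.

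\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Error Horizon Bound (Theorem~\ref{thm:upper})}
Condition on $x_k$ and write $e=x_k-\x$. Put
\[
\mu=\hk_q^{-2},\qquad L=\frac{\s_{\max}^2}{m},\qquad\bar\eta=\frac{\|\eta\|}{\sqrt m},\qquad
Z=\sqrt\mu\,\|e\|+\bar\eta,\qquad\Gamma=\min\{\beta\hk_q,\sqrt\beta\,\kappa_q\},
\]
and $\nu=\max\{1/\kappa_q,\sqrt\omega\}\le1$. The hypothesis gives $\beta\le\Gamma\le\gamma^2\nu/100$. Since $L\le1$ and $L\le\kappa_q^2\mu$,
\begin{equation}\label{eq:M}
\beta\sqrt L\le\min\{\beta,\sqrt{\beta L}\}\le\Gamma\sqrt\mu .
\end{equation}
Number the rows by rank, and let $p_i$ be the probability that row $i$ is drawn. Then $p_i\le1/(\gamma m)$. Define
\[
G=\sum_ip_ir_i^2,\qquad\Pi=m\max_ip_i|r_i|,\qquad Q=|r_{(q+\omega)m}|.
\]
The quantity $G$ measures progress, while $\Pi$ measures the influence of a single row. The random cutoff is used only to bound the second in terms of the first.

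\begin{lem}\label{lem:GQ}
We have
\[
G\ge\frac\mu2\|e\|^2-\frac{\bar\eta^2}{\gamma},\qquad
Q\le\sqrt{\frac2\gamma}\,\big(\sqrt L\|e\|+\bar\eta\big),\qquad
\Pi\le\frac{\sqrt2}{\gamma^{3/2}}\min\Big\{\kappa_qZ,\sqrt{\frac G\omega}\Big\},
\]
where the second entry of the minimum is omitted if $\omega=0$.
\end{lem}
\begin{proof}
The average of $r_i^2$ over any band $(q_0,q_k]$ is at least its average over the first $qm$ rows. These include $(q-\beta)m$ clean rows, on which $r_i^2\ge\frac12\ip{a_i}{e}^2-\eta_i^2$. This proves the first bound. At least $\gamma m/2$ clean rows have $|r_i|\ge Q$, so $Q\sqrt{\gamma m/2}\le\|Ae-\eta\|$. This proves the second bound, and it gives $\Pi\le Q/\gamma\le\sqrt2\gamma^{-3/2}\kappa_qZ$.

Now let $\omega>0$ and $\phi_j=\PP(q_km\ge j)$. For $j\le q_0m$ we have $p_j=0$, and for $j>q_0m$ we have $\phi_j/m\le p_j\le\phi_j/(\gamma m)$. The integer $q_km$ takes $\ell=\omega m+1$ equally likely values, of which $\ell\phi_j$ are at least $j$. Therefore
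\[
\sum_{i\ge j}\phi_i=\E(q_km-j+1)_+\ge\frac{1+2+\dots+\ell\phi_j}{\ell}\ge\frac{\omega m\phi_j^2}{2}.
\]
For $j>q_0m$ it follows that $G\ge r_j^2\sum_{i\ge j}p_i\ge\omega\phi_j^2r_j^2/2$. Hence $mp_j|r_j|\le\gamma^{-1}\sqrt{2G/\omega}$.
\end{proof}

\begin{lem}\label{lem:step}
We have $\E\|x_{k+1}-\x\|^2-\|e\|^2\le-\frac12G+\frac2\gamma\bar\eta^2+\frac4{\sqrt\gamma}\Pi\,\Gamma Z$.
\end{lem}
\begin{proof}
Drawing row $i$ changes the squared error by $r_i^2-2r_i\ip{a_i}{e}$. For a clean row this equals $-r_i^2-2r_i\eta_i\le-\frac12r_i^2+2\eta_i^2$. For a corrupt row with $p_i>0$ it is at most $-\frac12r_i^2+|r_i|(\frac32Q+2|\ip{a_i}{e}|)$. The expected change is thus at most
\[
-\frac G2+\frac{2\bar\eta^2}\gamma+\Pi\Big(\frac32\beta Q+\frac2m\sum_{i\in\cC}|\ip{a_i}{e}|\Big).
\]
Row normalization and the Cauchy--Schwarz inequality bound the sum by $m\min\{\beta,\sqrt{\beta L}\}\|e\|$. By \eqref{eq:M} and Lemma~\ref{lem:GQ}, the bracket is at most $(\frac32\sqrt{2/\gamma}+2)\Gamma Z\le4\Gamma Z/\sqrt\gamma$.
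\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:GQ} and $\Gamma\le\gamma^2\nu/100$, the last term in Lemma~\ref{lem:step} is at most
\[
0.06\,\nu Z\min\{\kappa_qZ,\sqrt{G/\omega}\}.
\]
If $\nu=1/\kappa_q$, this is at most $0.06Z^2$. If $\nu=\sqrt\omega$, it is at most $0.06Z\sqrt G\le G/4+0.0036Z^2$. Now use $Z^2\le2\mu\|e\|^2+2\bar\eta^2$ and the lower bound on $G$. In both cases,
\[
\E\|x_{k+1}-\x\|^2\le\Big(1-\frac\mu{10}\Big)\|e\|^2+\frac3\gamma\bar\eta^2 .
\]
Taking total expectations and summing the geometric series completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
We first construct the systems and bound their condition numbers (Lemma~\ref{lem:cond}). We then identify the rows in any permitted band (Lemma~\ref{lem:band}), and show that they push the iterate toward the inside of a region far from $\x$ (Lemma~\ref{lem:drift}).

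\subsubsection{The construction}
The following constants depend only on $\gamma$:
\[
c_1=2^{-11}\gamma^2,\qquad Y=\sqrt{\frac{3000}{\gamma c_1}},\qquad h_0=200Y^2,\qquad
c_2=\frac1{24}\Big(\frac{\gamma}{16h_0}\Big)^3,\qquad\Lambda=\frac{6Y}{c_2}.
\]
Note that $Y\ge240$ and $c_2\le1/4$. An integer $d$ and a real number $h\ge h_0$ will be chosen at the end. Put
\[
n=d+1,\qquad\delta=d^{-1/2},\qquad H=h\delta,\qquad\chi=h^{-2},\qquad u=\frac{\Lambda\delta}{\beta h},
\]
and assume for now that
\begin{equation}\label{eq:assume}
\beta\le\chi,\qquad u\le1/5 .
\end{equation}
Since $H/u=\beta h^2/\Lambda$, we then have
\begin{equation}\label{eq:sizes}
\beta uH=\Lambda\delta^2,\qquad12\delta\le H\le\frac u\Lambda,\qquad4\delta^2\le\beta\le\chi\le\frac\gamma{100},\qquad3\delta^2\le c_2 .
\end{equation}

Let $\x=0$. We define three laws for an equation $(a,b)\in\R^{n}\times\R$. In each of them $a=(\alpha,v)$ with $v=\sqrt{1-\alpha^2}\,\theta$, where $\theta$ is uniform on the unit sphere of $\R^d$ and independent of $(\alpha,b)$.
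\begin{itemize}
\item \emph{Ordinary rows:} $\alpha$ is uniform on $[-\delta,\delta]$ and $b=0$.
\item \emph{Wall rows:} $\alpha$ is uniform on $[4H,6H]$ and $b=0$.
\item \emph{Corrupt rows:} $\alpha=u$ and $b=u+\zeta$, with $\zeta$ specified below.
\end{itemize}
Ordinary and wall rows are clean, and $|\alpha|\le u$ for all three types. We use two designs, each with exactly $\beta m$ corrupt rows.
\begin{itemize}
\item \emph{Design I} requires $\omega\le\chi$. It has $(1-q)m+\lceil\chi m\rceil$ wall rows, and $\zeta=0$.
\item \emph{Design II} requires $h=h_0$. It has no wall rows, and $\zeta$ has density $g(z)=(2H-|z|)_+/(4H^2)$.
\end{itemize}
All remaining rows are ordinary. Each type that occurs has at least $\beta m\ge m/n$ rows.

For $N$ independent samples from any law on $\R^{n+1}$, the expected supremum over half-spaces of the difference between empirical and true probability is at most an absolute constant times $\sqrt{n/N}$. This is the Vapnik--Chervonenkis bound \cite[Theorem 8.3.23]{HDP}. If $m\ge C_0n^4$ with $C_0$ large, we can therefore fix the equations, in the supports of their laws, so that the following holds.
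\begin{quote}
$(\ast)$ For each type and each open or closed half-space of $\R^{n+1}$, the fraction of equations of that type in the half-space is within $\delta^2$ of its probability.
\end{quote}
For the event that a linear function of $(a,b)$ lies inside, or outside, an interval, the error is at most $2\delta^2$. From now on the system is deterministic. We write $x=(t,y)\in\R\times\R^d$ and $w_i=\ip{v_i}{y}$.

\begin{lem}\label{lem:cond}
In both designs, the following hold for every $x\ne0$.
\begin{enumerate}
\item[(i)] For an interval $J$, at most $\big(2|J|/(\delta\|x\|)+2\delta^2\big)m$ clean rows have $\ip{a_i}{x}\in J$.
\item[(ii)] In any set of at least $\gamma m/2$ rows, at least half satisfy $\ip{a_i}{x}^2\ge2c_1\delta^2\|x\|^2$.
\item[(iii)] $\sum_iw_i^2\le3\delta^2m\|y\|^2$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:cond}
\hk_q^2\le\frac{2d}{c_1},\qquad\kappa_q^2\le\frac{2}{c_1\gamma}\Big(39h^2+\frac{\Lambda^2}{\beta h^2}\Big).
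\end{equation}
\end{lem}
\begin{proof}
For (i), take $\|x\|=1$. By $(\ast)$, it suffices to show that $\ip ax=\alpha t+\sqrt{1-\alpha^2}\ip\theta y$ has density at most $2/\delta$ under both clean laws. If $|t|\ge1/2$, condition on $\theta$. Since $|\alpha|\le1/5$, the derivative in $\alpha$ has constant sign and magnitude at least $1/4$, and $\alpha$ has density at most $1/(2\delta)$. If $|t|<1/2$, condition on $\alpha$. Then $\sqrt{1-\alpha^2}\|y\|\ge1/2$, and a coordinate of $\theta$ has density at most $\sqrt d$ because $d\ge3$.

For (ii), apply (i) to the interval centered at $0$ with half-length $\gamma\delta\|x\|/32$. Counting corrupt rows too, at most $(\gamma/8+2\delta^2+\beta)m\le\gamma m/4$ rows fall in it.

For (iii), each law has $\E\ip vy^2\le\delta^2\|y\|^2$. Write the second moment as $\int_0^{\|y\|^2}\PP(\ip vy^2>z)\,dz$. By $(\ast)$, passing to the actual rows adds at most $2\delta^2\|y\|^2$.

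By (ii), $\s_{q-\beta,\min}^2\ge c_1\delta^2(q-\beta)m\ge c_1\delta^2qm/2$. By (iii) and the Cauchy--Schwarz inequality,
\[
\s_{\max}^2\le\sum_i\alpha_i^2+3\delta^2m\le(39H^2+\beta u^2)m .
\]
These two bounds give \eqref{eq:cond}.
\end{proof}

\subsubsection{The admissible rows}
Let $D=u(1-t)$ and define the trapping region
\[
\Omega=\{(t,y):\ |D|\le H,\ \|y\|\le Y\}.
\]
On $\Omega$ we have $1/2\le t\le3/2$. The residuals are $r_i=\rho_i+w_i$, where $\rho_i=\alpha_it-b_i$ satisfies
\begin{equation}\label{eq:rho}
|\rho_i|\le\tfrac32\delta\le\tfrac H8\ \ \text{(ordinary)},\qquad
2H\le\rho_i\le9H\ \ \text{(wall)},\qquad
\rho_i=-D-\zeta_i\in[-3H,3H]\ \ \text{(corrupt)}.
\end{equation}
Call a band \emph{permitted} if a $(\gamma,q,\omega)$-band method may choose it.

\begin{lem}\label{lem:band}
In both designs, let $B$ be a permitted band at $x\in\Omega$. Then $|r_i|\le10H$ on $B$, and $B$ contains at most $4\chi m$ wall rows. If $|D|\ge H/2$, then
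\begin{equation}\label{eq:push}
\sgn(D)\sum_{i\in B\cap\cC}r_i\le-c_2\beta mH .
\end{equation}
\end{lem}
\begin{proof}
Call a row \emph{typical} if $|w_i|<H/8$. We have $\E\ip\theta y^4=3\|y\|^4/(d(d+2))\le3\delta^4Y^4$. By Markov's inequality, a row drawn from any of the laws is atypical with probability at most $3(8Y/h)^4\le\chi/2$. By $(\ast)$, at most a fraction $\chi$ of the rows of each type is atypical. Typical rows have $|r_i|\le10H$ and number at least $(1-\gamma)m$, so this bound holds throughout $B$. We prove \eqref{eq:push} for $D\ge H/2$. The other case follows by reversing the signs of $D$, $\zeta$ and $w$ in the estimates for corrupt rows.

\emph{Design I.} By \eqref{eq:rho}, typical wall rows have $|r_i|>15H/8$, and all other typical rows have $|r_i|<9H/8$. There are $qm-\lceil\chi m\rceil\ge(q-2\chi)m$ non-wall rows, so at least $(q-3\chi)m$ of them are typical. If a typical wall row has rank at most $(q+\omega)m$, then so do all of these rows. In that case $B$ contains at most $(\omega+3\chi)m\le4\chi m$ wall rows. Otherwise it contains only atypical wall rows, of which there are at most $\chi m$.

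Let $D\ge H/2$. A typical corrupt row has $r_i<-3H/8$. It precedes every typical wall row, so its rank is at most $qm-\lceil\chi m\rceil+\chi m\le qm$. It follows every typical ordinary row, since those have $|r_i|<H/4$, so its rank exceeds $(q-4\chi)m$. The lower quantile of $B$ is at most $q+\omega-\gamma\le q-4\chi$. Hence $B$ contains every typical corrupt row, and
\[
\sum_{i\in B\cap\cC}r_i\le\beta mH\big(-\tfrac38(1-\chi)+10\chi\big)\le-\tfrac14\beta mH .
\]

\emph{Design II.} Let $Q_0$ and $Q$ be the smallest and largest values of $|r_i|$ on $B$. There are at least $(1-\gamma)m$ typical ordinary rows, so $Q\le H/4$. Apply Lemma~\ref{lem:cond}(i) to $[Q_0,Q]$ and $[-Q,-Q_0]$, using $\|x\|\ge1/2$. This gives $\gamma\le\beta+8(Q-Q_0)/\delta+4\delta^2$, and so $Q-Q_0\ge\gamma\delta/16$.

Under the corrupt law, $r=-D-\zeta+w$ has density $f(z)=\E\,g(z+D-w)$. Let $0\le z\le H/4$. If $|w|<H/8$, then both points $\pm z+D-w$ lie in $(0,2H)$, where $g$ is linear. In that case
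\[
g(z+D-w)-g(-z+D-w)=-\frac{z}{2H^2}.
\]
For any other $w$, the Lipschitz bound on $g$ shows that this difference is at most $z/(2H^2)$. Thus $f(z)-f(-z)\le-z/(4H^2)$. Since $h=h_0$,
\[
\E\big[r\,\mathbf 1\{Q_0<|r|<Q\}\big]=\int_{Q_0}^Qz\big(f(z)-f(-z)\big)\,dz\le-\frac{(Q-Q_0)^3}{12H^2}\le-2c_2H .
\]
To pass to the actual rows, write the positive part of this expectation as $\int_0^Q\PP(\max\{z,Q_0\}<r<Q)\,dz$, and the negative part likewise. By $(\ast)$, the average over $\cC$ differs from the expectation by at most $4\delta^2Q$. The band contains every row with $Q_0<|r_i|<Q$, and its other rows have $r_i\in\{\pm Q_0,\pm Q\}$. By $(\ast)$, at most a fraction $8\delta^2$ of $\cC$ takes these four values. The total error is at most $12\delta^2Q\le3\delta^2H\le c_2H$, which proves \eqref{eq:push}.
\end{proof}

\subsubsection{The exit time}
Define the convex functions
\[
X_1=D/H,\qquad X_2=-D/H,\qquad X_3=\|y\|^2/Y^2,
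\]
so that $\Omega=\{\max_jX_j\le1\}$. Let $\Delta_iX=X(x-r_ia_i)-X(x)$ and $\lambda=c_2/(220u^2)$.

\begin{lem}\label{lem:drift}
In both designs, let $B$ be a permitted band at $x\in\Omega$, and let $X\in\{X_1,X_2,X_3\}$. Then $\Delta_iX\le10u^2$ for all $i\in B$. If $X(x)\ge1/2$, then
\[
\E_{i\in B}\exp(\lambda\Delta_iX)\le1,
\]
and if in addition $X=X_1$, then $\E_{i\in B}\Delta_iX<0$.
\end{lem}
\begin{proof}
We use $\exp(z)\le1+z+z^2$ for $|z|\le1$.

Let $X=\pm D/H$. Then $\Delta_iX=\pm u\alpha_ir_i/H$, so $|\Delta_iX|\le10u^2$ on $B$. By \eqref{eq:rho} and Lemma~\ref{lem:cond}(iii), the sum of $|\alpha_ir_i|$ over all ordinary rows is at most $(\frac32+\sqrt3\,Y)\delta^2m\le2Y\delta^2m$. Over the wall rows of $B$, it is at most $4\chi m\cdot6H\cdot10H=240\delta^2m$. Hence, by \eqref{eq:sizes},
\[
\sum_{i\in B\setminus\cC}|\alpha_ir_i|\le3Y\delta^2m=\tfrac12c_2\beta uHm .
\]
Suppose that $X(x)\ge1/2$. Combining the last display with Lemma~\ref{lem:band} gives
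\[
\sum_{i\in B}\Delta_iX\le-\tfrac12c_2\beta u^2m<0,\qquad\sum_{i\in B}|\Delta_iX|\le11\beta u^2m .
\]
It follows that
\[
\sum_{i\in B}\big(\exp(\lambda\Delta_iX)-1\big)\le\lambda\beta u^2m\big(-\tfrac12c_2+110\lambda u^2\big)=0 .
\]

Now let $X=X_3$. Since $\|v_i\|\le1$,
\[
Y^2\Delta_iX\le r_i^2-2r_iw_i=\rho_i^2-w_i^2 .
\]
In particular, $\Delta_iX\le81H^2/Y^2\le10u^2$. By \eqref{eq:rho} and Lemma~\ref{lem:band},
\[
\sum_{i\in B}\rho_i^2\le\big(\tfrac94\delta^2+324\chi H^2+9\beta H^2\big)m\le336\,\delta^2m .
\]
Suppose that $X(x)\ge1/2$. By Lemma~\ref{lem:cond}(ii) applied to $(0,y)$, at least half of the rows of $B$ have $w_i^2\ge c_1\delta^2Y^2$. Put $N_i=\lambda c_1\delta^2$ on those rows and $N_i=0$ on the others, and put $P_i=\lambda\rho_i^2/Y^2$. Then $\lambda\Delta_iX\le P_i-N_i$ with $P_i,N_i\in[0,1/2]$, so $\exp(\lambda\Delta_iX)\le1+2P_i-N_i/2$. Since $|B|\ge\gamma m$,
\[
\E_{i\in B}\exp(\lambda\Delta_iX)\le1+\lambda\delta^2\Big(\frac{672}{\gamma Y^2}-\frac{c_1}4\Big)\le1 .\qedhere
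\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $c\le h_0^{-2}$ small and $C_0\ge1$ large in terms of $\gamma$. The hypothesis gives $\nu^2/\beta\le K^2/C_0$, and hence $K^4\ge C_0$. Let $F=\beta\hK/\nu$, so that $F\ge\beta/\bs\ge C_0$. Since $\nu\hK\ge1$,
\[
\Theta=\min\{F\nu\hK,F^2\}\ge F\ge\beta/\bs .
\]

\emph{Choice of parameters.} Let $c_3=\sqrt{c_1\gamma/160}$ and
\[
d=\lfloor c_1\hK^2/2\rfloor,\qquad h_1=\min\{c_3/\nu,\ \beta^{-1/2}\},\qquad h=\max\{h_0,h_1\}.
\]
For large $C_0$ we have $c_1\hK^2/4\le d<n\le\hK^2$. If $h_1\ge h_0$, then $\omega\le\nu^2\le\chi$, and we use Design~I. Otherwise $h=h_0$, and we use Design~II. In both cases $\beta\le\chi$ and
\begin{equation}\label{eq:u}
\frac1{u^2}=\frac{\beta^2h^2d}{\Lambda^2}\ge\frac{c_1c_3^2}{4\Lambda^2}\,\Theta .
\end{equation}
As $\Theta\ge C_0$, assumption \eqref{eq:assume} holds for large $C_0$. For large $C_0$ we also have $h\le c_3K$ and
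\[
\frac1{\beta h^2}\le\max\Big\{\frac{\nu^2}{c_3^2\beta},1\Big\}\le K^2\max\Big\{\frac1{c_3^2C_0},\frac1{\sqrt{C_0}}\Big\}\le\frac{c_1\gamma}{4\Lambda^2}K^2 .
\]
So \eqref{eq:cond} yields $\kappa_q\le K$ and $\hk_q\le\hK$.

\emph{Part (a).} Take $\tilde x=(1-H/(2u),0)$, where $X_1=1/2$. By Lemma~\ref{lem:drift}, the first coordinate strictly increases in expectation, for any permitted band and any positive step size. Jensen's inequality gives $\E\|x_1\|^2>\|\tilde x\|^2$.

\emph{Part (b).} Take $\bar x=(1,0)$ and $\Psi=\sum_{j=1}^3\exp(\lambda X_j)$, so that $\Psi(\bar x)=3$. Let $x\in\Omega$ and let $B$ be a permitted band. By Lemma~\ref{lem:drift}, a term of $\Psi$ with $X_j(x)\ge1/2$ does not increase on average under a full step. Any other term is at most $\exp(\lambda/2+10\lambda u^2)\le\frac43\exp(\lambda/2)$ after the step. Thus
\[
\E_{i\in B}\Psi(x-sr_ia_i)\le\Psi(x)+4\exp(\lambda/2)
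\]
for $s=1$, and by convexity of $\Psi$ for all $s\in[0,1]$. This holds for every permitted band and step size, so it does not matter how the method selects them.

Let $\tau$ be the first $k$ with $x_k\notin\Omega$. Then $\E\Psi(x_{\min\{T,\tau\}})\le3+4T\exp(\lambda/2)$. Outside $\Omega$ we have $\Psi\ge\exp(\lambda)$, so Markov's inequality gives
\[
\PP(\tau\le T)\le7T\exp(-\lambda/2).
\]
Before time $\tau$ we have $\|x_k-\x\|\ge\frac12=\frac12\|\bar x-\x\|$. Finally, \eqref{eq:u} gives $\lambda/2\ge c\,\Theta$ for small $c$.
\end{proof}

\end{document}
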